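# ON THE CONTROLLABILITY OF A DEAD CORE: DOUBLY EXPONENTIAL COST AND BRANCHED OPTIMAL SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $-\Delta y+|y|^{q-1}y=u\chi_\omega$, $0<q<1$, in a bounded smooth domain of $\mathbb R^N$, $N\ge2$, with controls $u$ that may change sign. We prove that the null set of the state can be brought arbitrarily close in measure to any measurable set, however small the open set $\omega$ is. If the target is a compact Lipschitz set that cuts off part of the domain from $\omega$, the least error under the constraint $|u|\le M$ is of exact order $(\log\log M)^{1-N}$. With nonnegative controls it does not tend to zero. In the plane the least error is $(\pi\mathcal L^2+o(1))/\log\log M$, where $\mathcal L$ is the value of a branched transport problem. We apply this to the cost functional of Díaz, Mingazzini and Ramos, posed over such controls and under an explicit condition on its weight. In the plane we find the asymptotics of its minimum and show that, along subsequences, the optimal supports cross the protected region along optimal trees.

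*Mathematics Subject Classification.* Primary: 35R35, 93B05; Secondary: 49J20, 49Q10.

*Key words and phrases.* Optimal control, free boundary, dead core, approximate controllability, branched transport.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded $C^{1,1}$ domain, let $\omega\subset\Omega$ be open and nonempty, and let $f(t)=|t|^{q-1}t$ with $0<q<1$. To a control $u\in L^\infty(\omega)$ we associate the state $y=y(u)$ given by

$$\begin{cases}-\Delta y+f(y)=u\chi_\omega&\text{in }\Omega,\\ y=0&\text{on }\partial\Omega.\end{cases}\tag{1}$$

The solution is unique, belongs to $W^{2,p}(\Omega)$ for all $p<\infty$, and satisfies $\|y\|_{C^1(\overline\Omega)}\le C\|u\|_\infty$. Since $q<1$, the null set $\mathcal N(y)=\{y=0\}$ may have interior points, which form a *dead core* (see Díaz [4]). We write $S(y)=\{y\ne0\}$ and denote by $\div$ the symmetric difference of sets.

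Motivated by catalysis and by environmental discharges, Díaz, Mingazzini and Ramos [5] proposed to keep the support of the state out of a compact set $B\subset\Omega$ by minimizing

$$J(u)=|S(y)\cap B|+\int_\Omega\frac{dx}{G(|y|)},\tag{2}$$

with $G$ positive, continuous and nondecreasing. They proved that a minimum exists in a compact class of nonnegative controls. Two questions lie behind their problem: where can a localized source put the free boundary, and at what price? We answer them for controls of either sign.

**Theorem 1.1.** *For every measurable $A\subset\Omega$ and every $\varepsilon>0$ there is $u\in L^\infty(\omega)$ such that $|\mathcal N(y(u))\div A|<\varepsilon$.*

To describe the price we assume:

**(H)** $B\subset\Omega$ is compact and is the closure of a nonempty open set with Lipschitz boundary. The components of $\Omega\setminus B$ are $E_0,\dots,E_k$, and $\omega\subset E_0$.

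The $E_i$ are then Lipschitz domains with disjoint closures. We introduce a distance for which travel inside them is free. A *step* from $x$ to $x'$ costs nothing if both points lie in the same $E_i$. Otherwise it is allowed when the segment joining them lies in $\Omega$, and it costs $|x-x'|$. Let $d(x,x')$ be the infimum of the total cost of finitely many steps leading from $x$ to $x'$. Identifying points at distance zero gives a compact metric space $X$. It consists of one point for each $E_i$ and of $\operatorname{int}B$, where $d$ is locally Euclidean.

For $k\ge1$, a *network* $\mathcal T$ is a finite rooted tree whose vertices are placed at points of $\Omega$, with the root in $E_0$ and a marked vertex in each of $E_1,\dots,E_k$. Let $P_i$ be the set of edges between the $i$-th marked vertex and the root. We require that every edge $e$ belong to some $P_i$, and we denote by $\ell_e$ the $d$-distance between its ends. For a probability vector $m=(m^1,\dots,m^k)$ put $m_e=\sum_{i:\,e\in P_i}m^i$, and define

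$$\mathcal L(\mathcal T)=\max_m\sum_e\ell_e\,m_e^{1-1/N},\qquad \mathcal L=\inf_{\mathcal T}\mathcal L(\mathcal T)>0.\tag{3}$$

The sum is Gilbert's cost [8, 1], with exponent $1-1/N$, of carrying the masses $m^i$ along the tree. If $k=1$, then $\mathcal L=d(E_0,E_1)$. Finally we set

$$D_M=\inf\{|\mathcal N(y(u))\div B|:\ \|u\|_\infty\le M\},\qquad\Lambda=\log\log M.$$

**Theorem 1.2.** *Assume (H).*

*(i) If $k=0$, there are $C,\sigma>0$ such that $D_M\le C(\log M)^{-\sigma}$ for large $M$.*

*(ii) If $k\ge1$, then*

$$c_*\mathcal L^N\le\liminf_{M\to\infty}\Lambda^{N-1}D_M\le\limsup_{M\to\infty}\Lambda^{N-1}D_M\le c^*\mathcal L^N,\tag{4}$$

*where $c_*,c^*>0$ depend only on $N$ and $q$. If $N=2$, then $c_*=c^*=\pi$.*

So in the plane, when $k\ge1$, an accuracy $\varepsilon$ costs $\exp\exp\big((\pi\mathcal L^2+o(1))/\varepsilon\big)$, whatever the order $q$ of the reaction.

For the functional (2) put $g=1/G$ and $g_\infty=\lim_{s\to\infty}g(s)$. We suppose that

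$$\theta:=g(0)-g_\infty\in(0,1),\qquad g(s)-g_\infty=o\big((\log\log s)^{1-N}\big)\ \text{ as }s\to\infty.\tag{5}$$

An example is $G(s)=2+s$. The first condition says that the integrand of $J$ prefers $y=0$ in $B$ and large $|y|$ outside $B$. The corresponding ideal value is $J_\infty=g_\infty|\Omega|+\theta|B|$.

**Theorem 1.3.** *Assume (H), $k\ge1$ and (5). Then $J$ attains its minimum $J_M$ on $\{\|u\|_\infty\le M\}$, and*

$$(1-\theta)c_*\mathcal L^N+o(1)\le\Lambda^{N-1}(J_M-J_\infty)\le c^*\mathcal L^N+o(1).\tag{6}$$

*If $N=2$, then $\Lambda(J_M-J_\infty)\to(1-\theta)\pi\mathcal L^2$. In that case every sequence of optimal states $y_n$ with bounds $M_n\to\infty$ has a subsequence along which*

$$(\log\log M_n)\,\chi_{S(y_n)\cap B}\,dx\ \rightharpoonup\ \pi\mathcal L\sum_e\sqrt{m_e}\;\mathcal H^1\llcorner(\gamma_e\cap\operatorname{int}B)\tag{7}$$

*as measures. Here $e$ runs over the edges of a network that attains the infimum in (3), $m$ is a maximizing vector for it, and $\gamma_e$ is a shortest path in $X$ between the ends of $e$.*

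Thus the optimal support crosses $B$ through straight channels of mean width $\pi\mathcal L\sqrt{m_e}/\Lambda$. Where channels merge at an unmarked vertex, the squares of their widths add. Example 1 shows that branching does occur.

Our setting differs from that of [5] in two ways. We work with the Laplacian instead of a general elliptic operator, and we let the controls change sign. The second change is necessary, since Proposition 2.5 shows that with nonnegative controls the error in Theorem 1.2(ii) stays bounded away from zero. We do not determine the sharp constant for $N\ge3$, and we do not claim that the rate in Theorem 1.2(i) is optimal.

The later work on (1) that we know of concerns other questions. Christof [3] proved that $u\mapsto y(u)$ is Fréchet differentiable and obtained optimality conditions for differentiable costs. For the obstacle problem, Serfaty and Serra [14] described how a regular free boundary responds to small perturbations. Approximate controllability of the *values* of the state is classical: see Fabre, Puel and Zuazua [7] and Osses and Puel [12] for Lipschitz nonlinearities, and Rüland and Salo [13] for the cost in linear elliptic problems. The closest statement about *sets* is Gustafsson's theorem [10] on the density of planar quadrature domains. There the equation is linear inside the domain. To our knowledge, neither the controllability of the dead core of (1) nor its cost had been established.

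The double logarithm is familiar from entire functions that are bounded outside a set of finite area (Edrei and Erdős [6]). Related growth estimates, and subharmonic functions carried by trees of tubes, appear in Buhovsky, Glücksam, Logunov and Sodin [2] and in Glücksam [9]. Our local growth lemma adapts arguments of this kind, which go back to Carleman and Landis. Our construction of controls combines Runge's pushing of poles with Hörmander's method of correcting approximate solutions through weighted $L^2$ estimates.

Section 2 proves the lower bounds. There we use $\log\log|y|$ as a time variable and extract a tree from an arbitrary sequence of states. Section 3 constructs the controls and ends with the proofs of the three theorems.

## 2. On the least volume of the support

In this section we prove that a state which reaches every $E_i$ must occupy a definite volume of $B$.

**Theorem 2.1.** *Assume (H) and $k\ge1$. Let $M_n\to\infty$, $\Lambda_n=\log\log M_n$, $\|u_n\|_\infty\le M_n$ and $y_n=y(u_n)$. Suppose that*

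$$|\mathcal N(y_n)\setminus B|\to0,\qquad\Lambda_n^{N-1}|S(y_n)\cap B|\to V<\infty.$$

*Then $V\ge c_*\mathcal L^N$, with $c_*$ as in Lemma 2.4. If $N=2$ and $V=\pi\mathcal L^2$, then (7) holds along a subsequence.*

We first recall some standard facts about the equation

$$\Delta y=f(y).\tag{8}$$

Put $\beta=2/(1-q)$ and $c_0=(\beta(\beta+N-2))^{-1/(1-q)}$.

**Lemma 2.2.** *Let $y\in C(\overline B_r(x_0))$ solve (8) in $B_r(x_0)$, with $r\le1$. Then $|y|$ is subharmonic and $|\nabla y(x_0)|\le Cr^{-1}(1+\max|y|)$. If $\max|y|\le c_0r^\beta$, then $y(x_0)=0$.*

*Proof.* Use Kato's inequality, the gradient estimate for Poisson's equation, and comparison with the solutions $\pm c_0|x-x_0|^\beta$. □

The next lemma gives the form in which $\mathcal L$ will arise. It holds for any lengths $\ell_e\ge0$ that are not all zero. Edges of length zero are omitted from the sums.

**Lemma 2.3.** *We have*

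$$\mathcal L(\mathcal T)^N=\min\Big\{\sum_e\ell_e^N\tau_e^{1-N}:\ \tau_e>0,\ \sum_{e\in P_i}\tau_e\le1\ \text{for all }i\Big\}.$$

*If $\tau$ is a minimizer and $m$ is a maximizer in (3), then $\ell_e/\tau_e=\mathcal L(\mathcal T)\,m_e^{1/N}$ whenever $\ell_e>0$.*

*Proof.* For admissible $\tau$ and any $m$ we have $\sum m_e\tau_e\le1$. Hölder's inequality gives

$$\sum\ell_em_e^{1-1/N}\le\Big(\sum\ell_e^N\tau_e^{1-N}\Big)^{1/N}\Big(\sum m_e\tau_e\Big)^{1-1/N},$$

which proves one inequality.

Now let $m$ be a maximizer. Then $m_e>0$ whenever $\ell_e>0$, because $t^{1-1/N}$ has infinite slope at $0$. Differentiating towards the $i$-th vertex of the simplex, we get $\sum_{e\in P_i}\ell_em_e^{-1/N}\le\mathcal L(\mathcal T)$. Hence $\tau_e=\ell_em_e^{-1/N}/\mathcal L(\mathcal T)$ is admissible, and it gives the value $\mathcal L(\mathcal T)^N$. The last assertion is the case of equality in Hölder's inequality. □

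We write $\operatorname{ll}s=\log\log(e+s)$ and $\Psi=\operatorname{ll}(|y|+|\nabla y|)$. Since $\nabla y=0$ a.e. on $\mathcal N(y)$, the sets $\{\Psi>0\}$ and $S(y)$ agree up to a null set.

**Lemma 2.4.** *There is $c_*=c_*(N,q)>0$, equal to $\pi$ if $N=2$, such that for every $\kappa\in(0,1)$ the following holds with some constant $C_\kappa$. Let $y$ solve (8) near $\overline B_r(x_0)$, with $r\le1/20$. Suppose that $|y(x_0)|\ge\exp(e^a)$ with $a\ge C_\kappa$, and that $\Psi\le b$ in $\overline B_r(x_0)$. Then the set $A=\{x\in B_r(x_0):\Psi(x)>a-2\}$ satisfies*

$$|A|\,(b-a+C_\kappa)^{N-1}\ge\kappa\,c_*r^N.\tag{9}$$

*Proof. The case $N\ge3$.* We use Nadirashvili's theorem on propagation of smallness (see [11, Theorem 2.1]). If $h$ is harmonic in $B_\rho(x)$ and $E\subset B_{\rho/2}(x)$ has $|E|\ge\frac12|B_{\rho/2}|$, then

$$|h(x)|\le C\big(\sup_E|h|\big)^{\gamma}\big(\sup_{B_\rho(x)}|h|\big)^{1-\gamma},\tag{10}$$

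with $C$ and $\gamma\in(0,1)$ depending only on $N$.

Call a ball $B_\rho(x)\subset B_r(x_0)$ *sparse* if $|A\cap B_\rho(x)|\le\frac12|B_{\rho/2}|$. Suppose that it is sparse and that $|y(x)|\ge\exp(e^a)$. Let $K=\max_{\overline B_\rho(x)}|y|$, and let $h$ be the harmonic function with the boundary values of $y$. Then $|h|\le K$ and $|y-h|\le K^q$. Off $A$ we have $|y|\le K^{1/2}$, so $|h|\le K^{1/2}+K^q$ on half of $B_{\rho/2}(x)$. By (10), if $a$ is large then $|y(x)|\le K^{1-\lambda}$ for some $\lambda=\lambda(N,q)\in(0,1)$. Hence

$$\log\log K\ge\log\log|y(x)|+\lambda.$$

Take $l=\lfloor(b-a)/\lambda\rfloor+1$ and $\rho=r/(4l)$. For $1\le j\le2l$ let $x_j$ maximize $|y|$ on $\partial B_{(2j-1)\rho}(x_0)$. The balls $B_\rho(x_j)$ are disjoint. The function $s\mapsto\log\log\max_{\partial B_s(x_0)}|y|$ is nondecreasing and takes values in $[a,b]$. If $B_\rho(x_j)$ is sparse, this function gains at least $\lambda$ on $[(2j-1)\rho,2j\rho]$. So fewer than $l$ of the balls are sparse, and $|A|\ge\frac l2|B_{\rho/2}|=c\,r^Nl^{1-N}$. This gives (9).

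*The case $N=2$.* We use the similarity principle of Carleman, Bers and Vekua. The vector $Y=(y,2\partial y)\in\mathbb C^2$ satisfies $\bar\partial Y=(\bar\partial y,\frac12f(y))$, so $|\bar\partial Y|\le|Y|+1$. Hence $\bar\partial Y=QY+Q_0$ for a measurable matrix $Q$ and vector $Q_0$ of norm at most $1$.

The Cauchy transform $\mathcal C$ of the disc is a right inverse of $\bar\partial$, with norm at most $2r\le1/10$ on $L^\infty$. So the equation $\Phi=I-\mathcal C(\Phi Q)$ has a solution with $|\Phi-I|\le1/9$. The function $F=\Phi Y-\mathcal C(\Phi Q_0)$ is holomorphic, and $|F-Y|\le(|Y|+1)/9$. For large $a$, the subharmonic function $v=(\log|F|-e^{a-1})_+$ therefore satisfies

$$v(x_0)\ge e^a/2,\qquad v\le e^b,\qquad\{v>0\}\subset A.$$

Let $l(s)$ be the length of $\{v>0\}\cap\partial B_s(x_0)$. Let $I$ be the set of $s\in(0,\kappa r)$ for which $v$ vanishes somewhere on $\partial B_s(x_0)$. The Carleman–Tsuji estimate of harmonic measure [15, Theorem III.67], applied to the component of $\{v>0\}$ containing $x_0$, gives

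$$v(x_0)\le C(\kappa)\,(\sup v)\exp\Big(-\pi\int_I\frac{ds}{l(s)}\Big).\tag{11}$$

Thus $\pi\int_Ids/l(s)\le b-a+C$. Since $\int l(s)\,ds\le|A|$, the Cauchy–Schwarz inequality yields $\pi|I|^2\le|A|(b-a+C)$. The remaining circles lie entirely in $A$, so $\pi(\kappa r-|I|)^2\le|A|$. Together these give

$$\pi\kappa^2r^2\le|A|\big(1+\sqrt{b-a+C}\big)^2\le\kappa^{-1}|A|(b-a+C').$$

Replacing $\kappa$ by $\kappa^{1/3}$ we obtain (9). □

*Proof of Theorem 2.1. Step 1: the limit objects.* Let $\mu_n$ be the image of the measure $\Lambda_n^{N-1}\chi_{S(y_n)\cap B}\,dx$ under the map $x\mapsto(x,\Psi_n(x)/\Lambda_n)$. Since $\Psi_n\le\Lambda_n+o(1)$, a subsequence converges weakly to a measure $\mu$ of mass $V$ on $B\times[0,1]$. Along this subsequence define

$$T(x)=\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \Lambda_n^{-1}\max_{\overline B_\varepsilon(x)\cap\overline\Omega}\operatorname{ll}|y_n|\ \in[0,1].$$

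This function is upper semicontinuous. For every compact $Q\subset\overline\Omega$ we have $\limsup_n\Lambda_n^{-1}\max_Q\operatorname{ll}|y_n|\le\max_QT$. If $Q\subset\operatorname{int}B$, the gradient estimate gives the same bound for $\Psi_n$.

Let $T(x)>0$, $\overline B_r(x)\subset\operatorname{int}B$, $r\le1/20$ and $t'=\max_{\overline B_r(x)}T$. We claim that

$$\mu\big(\overline B_r(x)\times(T(x),t')\big)\,(t'-T(x))^{N-1}\ge c_*r^N.\tag{12}$$

Along a further subsequence there are $x_n\to x$ with $\operatorname{ll}|y_n(x_n)|/\Lambda_n\to T(x)$. Apply (9) in $B_{\kappa r}(x_n)$, with $a=\log\log|y_n(x_n)|$ and $b=\max_{\overline B_r(x)}\Psi_n$. Letting $n\to\infty$ and then $\kappa\to1$ gives (12) with the closed interval $[T(x),t']$. In particular $t'>T(x)$ for every such ball.

Now let $x'$ maximize $T$ on $\overline B_\varepsilon(x)$. By this strict increase, $T(x')>T(x)$ and $\max_{\overline B_{r-2\varepsilon}(x')}T<t'$. The closed version for $\overline B_{r-2\varepsilon}(x')$ then gives (12) as $\varepsilon\to0$.

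*Step 2: behavior near the $E_i$.* Put $Q_i(s)=\{x\in\overline\Omega:\operatorname{dist}(x,E_i)\le s\}$. For small $s$ these sets are disjoint and $Q_i(s)\setminus\overline E_i\subset\operatorname{int}B$.

Let $i\ge1$. By the maximum principle and the boundary condition, $|y_n|$ attains its maximum over $Q_i(s)$ at distance exactly $s$ from $E_i$. Applying this with $s'\downarrow s$, we see that $T$ does too.

We also have $\max_{Q_i(s)}T>0$. Indeed, for large $n$ the state $y_n$ does not vanish identically on a fixed ball compactly contained in $E_i$. By Lemma 2.2, $\sup_{E_i}|y_n|\ge c>0$. Hence $|y_n|\ge c$ at some point at distance $s/4$ from $E_i$. Since $|S(y_n)\cap B|\to0$, the mean value inequality on the ball of radius $s/4$ about that point shows that $\max_{Q_i(s/2)}|y_n|\to\infty$. This maximum is attained at distance $s/2$ from $E_i$. Apply (9) on the ball of radius $s/4$ about the maximum point, with $\kappa=1/2$ and $a=C_\kappa$. We find that $\max\Psi_n\ge c(s)\Lambda_n$ on that ball, which proves the assertion.

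*Step 3: a curve from $E_i$ to $E_0$.* Fix $i\ge1$ and a small $r>0$. For each $j\ge1$ let $z_j$ be a maximum point of $T$ on $Q_j(2r)$ at distance $2r$ from $E_j$. Starting from $x_0=z_i$, define a sequence as follows.

- If $x_l\in Q_0(r)$, stop.
- If $x_l\in Q_j(r)$ with $j\ge1$, put $x_{l+1}=z_j$. We call this a jump.
- Otherwise $\overline B_r(x_l)\subset\operatorname{int}B$, and we let $x_{l+1}$ maximize $T$ on this ball. We call this a regular move.

The numbers $t_l=T(x_l)>0$ are nondecreasing, and they increase strictly at regular moves. The move from $z_j$ is regular, so after it the sequence never returns to $Q_j(2r)$. There are therefore at most $k$ jumps, each of $d$-length at most $3r$.

The sets $R_l=\overline B_r(x_l)\times(t_l,t_{l+1})$ are disjoint. By (12) and Hölder's inequality, every finite set $I$ of regular moves satisfies

$$c_*^{1/N}\,r\,\#I\le\mu\Big(\bigcup_{l\in I}R_l\Big)^{1/N}\Big(\sum_{l\in I}(t_{l+1}-t_l)\Big)^{1-1/N}.\tag{13}$$

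So the sequence stops, say at $x_L$. Define $\gamma^r(t)=x_l$ for $t_l\le t<t_{l+1}$, with $\gamma^r=x_0$ on $[0,t_0)$ and $\gamma^r=x_L$ on $[t_L,1]$. For $s<t$, (13) gives

$$d(\gamma^r(s),\gamma^r(t))\le(3k+1)r+c_*^{-1/N}\,\mu\big\{(x,\tau):s\le\tau\le t,\ d(x,\gamma^r(\tau))\le r\big\}^{1/N}(t-s)^{1-1/N}.$$

By the Arzelà–Ascoli argument, along a sequence $r\to0$ the maps $\gamma^r$ converge uniformly to a continuous curve $\gamma_i:[0,1]\to X$ from $E_i$ to $E_0$. For an interval $I$ put $\mu^i(I)=\mu\{(x,\tau):\tau\in I,\ d(x,\gamma_i(\tau))=0\}$. Then

$$\mu^i((s,t))\,(t-s)^{N-1}\ge c_*\,d(\gamma_i(s),\gamma_i(t))^N.\tag{14}$$

Indeed, passing to the limit gives this for closed intervals, and the continuity of $\gamma_i$ extends it to open ones.

*Step 4: the tree.* Put $s_1=1$. For $i\ge2$ let $s_i$ be the first time $t$ at which $\gamma_i(t)=\gamma_j(t)$ for some $j<i$ with $t\le s_j$. The graphs of the curves $\gamma_i|_{[0,s_i]}$ form a tree in $X\times[0,1]$. Take as its vertices the root $(E_0,1)$, the leaves $(E_i,0)$ and the points of attachment. This defines a network $\mathcal T$. Its edges have durations $\tau_e>0$ with $\sum_{e\in P_i}\tau_e=1$, and the open edges are disjoint in $X\times[0,1]$. By (14) and Lemma 2.3,

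$$V\ge c_*\sum_e\ell_e^N\tau_e^{1-N}\ge c_*\mathcal L(\mathcal T)^N\ge c_*\mathcal L^N.$$

Suppose now that $N=2$ and $V=\pi\mathcal L^2$. Then $\mathcal T$ and $\tau$ are optimal, $\mu$ is carried by the open edges, and the edge $e$ has mass $\pi\ell_e^2/\tau_e$. Cut this edge into any three consecutive pieces, with durations $\tau_j$, masses $a_j$ and distances $d_j$ between endpoints. Then

$$\pi\ell_e^2/\tau_e\ge\sum a_j\ge\pi\sum d_j^2/\tau_j\ge\pi\Big(\sum d_j\Big)^2\Big/\tau_e\ge\pi\ell_e^2/\tau_e,$$

so equality holds throughout. Hence the edge is a shortest path $\gamma_e$, travelled at the constant speed $\ell_e/\tau_e$, and it carries mass $\pi\ell_e/\tau_e$ per unit length. In particular the points $E_j$ of $X$ receive no mass. By Lemma 2.3, $\ell_e/\tau_e=\mathcal L\sqrt{m_e}$ when $\ell_e>0$. Projecting $\mu_n\rightharpoonup\mu$ onto $B$ gives (7). □

For nonnegative controls, the volume needed to cross $B$ does not tend to zero.

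**Proposition 2.5.** *Assume (H) and $k\ge1$. There is $c>0$ such that $|\mathcal N(y(u))\div B|\ge c$ for all $u\in L^\infty(\omega)$ with $u\ge0$.*

*Proof.* We have $y\ge0$, and we may assume that $y\not\equiv0$ in $E_1$. Fix a small $r$. By the maximum principle, $y(x)>0$ at some $x$ at distance $2r$ from $E_1$, and $B_{2r}(x)\subset B$. If $y>0$ in $B_r(x)$, we are done.

Otherwise, note that $1+y$ solves $\Delta(1+y)=c(x)(1+y)$ with $0\le c(x)\le1$. Harnack's inequality gives $y\le C$ in $B_r(x)$. By Lemma 2.2, $y\ge c_0(r/2)^\beta$ at some point of $\overline B_{r/2}(x)$. The mean value inequality at that point bounds $|S(y)\cap B_r(x)|$ from below. □

**Example 1.** Let $N=2$, and let $B$ be the rectangle $[-20,20]\times[0,20]$ minus two open discs $E_1,E_2$ of small radius $\varrho$ centered at $(\pm1,3)$. Let $\Omega$ be a large disc, with $\omega$ outside the rectangle. If $P_1$ and $P_2$ merge at $x$, the choice $m=(\frac12,\frac12)$ gives

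$$\mathcal L(\mathcal T)\ge d(x,E_0)+\big(d(x,E_1)+d(x,E_2)\big)/\sqrt2 .$$

In the limit $\varrho\to0$ the right side has minimum $4$, attained at $x=(0,2)$, and the Y-shaped network through this point has $\mathcal L(\mathcal T)=4$. Two separate channels give $3\sqrt2>4$. So for small $\varrho$ the optimal supports branch inside $B$. The trunk has mean width close to $4\pi/\Lambda$, and each branch close to $2\sqrt2\,\pi/\Lambda$.

## 3. On the construction of states with a prescribed support

We shall build the state from harmonic functions of high frequency. Each is very large in one region and very small just outside it. Each also has a singular part, which we cut off at a place where another function of higher frequency dominates it. The last singularities lie in $\omega$. The absorption is negligible where the sum is large, and it creates a dead core where the sum is small.

Let $\eta>0$ be small. A *cell* of size $r\in[\eta,1]$ and integer order $n\ge N$ consists of a weight $\phi$, a smooth cutoff $0\le\zeta\le1$ with $|\nabla\zeta|+|\Delta\zeta|\le C\eta^{-2}$, a *core* $K$, a *zone* $Z$, a *body* $U$ and a *height* $H$. There are two kinds.

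A *round cell* with center $x_0$ has

$$\phi=n\log\frac r{|x-x_0|},\quad K=\overline B_{r/16}(x_0),\quad Z=B_{r/2}(x_0),\quad U=\overline B_{3r/2}(x_0),\quad H=4n.$$

Its cutoff is supported in $\{r/32\le|x-x_0|\le2r\}$ and equals $1$ on $\{r/16\le|x-x_0|\le3r/2\}$.

A *channel cell* of length $\ell\ge2r$ is used only for $N=2$. In suitable orthonormal coordinates $(s,t)$ it has

$$\phi=n\big(e^{\pi s/r}\cos(\pi t/r)-1\big),\qquad H=ne^{\pi(\ell/r+1)},\qquad K=[\ell,\ell+r]\times[-r,r],$$

$$Z=\{s<\ell,\ |t|<r/2,\ \phi>n/2\},\qquad U=[-r,\ell+r]\times[-r/2,r/2].$$

Its cutoff is supported in $[-2r,\ell+r]\times[-r,r]$ and equals $1$ on $[-r,\ell]\times[-r/2,r/2]$.

In both cases $K$, $Z$ and $U$ do not depend on $n$, $Z\subset U$, and

$$\phi\le H\ \text{ on }\operatorname{supp}\zeta,\qquad\phi\le-n/3\ \text{ on }(\operatorname{supp}\zeta\setminus U)\cup(\operatorname{supp}\nabla\zeta\setminus K),\tag{15}$$

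$$\zeta=1\ \text{ and }\ \phi\ge n/2\ \text{ on the open set }Z\setminus K.\tag{16}$$

Fix $x_\omega\in\omega$ and put $b=\overline B_\eta(x_\omega)$. A *cascade* is a nonempty family of at most $\eta^{-N-1}$ cells, indexed by $j$, with two properties:

- The supports of the $\zeta_j$ and the $6\eta$-neighborhood of $\Sigma=b\cup\bigcup_jU_j$ lie in $\Omega$.
- For each $j$, either $K_j\subset b$, or there is a *successor* $j'$ with $K_j\subset Z_{j'}$ and $n_{j'}\ge3H_j$.

**Theorem 3.1.** *Let $\alpha=2\beta+2N+5$. There are $\eta_0,C>0$, depending only on $N,q,\Omega,\omega,x_\omega$, with the following property. For $\eta\le\eta_0$ and any cascade whose orders are all at least $\nu\ge\eta^{-\alpha}$, there is a control $u$, with state $y$, such that*

*(i) $\|u\|_\infty\le\exp(2\max_jH_j)$;*

*(ii) $S(y)$ lies in the $2\eta$-neighborhood of $\Sigma$;*

*(iii) $|y|\ge e^{\nu/3}$ on $\bigcup_jZ_j$, except on a set of measure at most $C\eta$.*

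We need two properties of a single cell. Norms without a subscript are $L^2$ norms.

**Lemma 3.2.** *For every cell and every real smooth $\psi$ supported in $\operatorname{supp}\zeta$,*

$$n\|e^\phi\psi\|+\|e^\phi\nabla\psi\|\le C(N)\,\|e^\phi\Delta\psi\|.\tag{17}$$

*Moreover there is a random function $h$, harmonic near $\operatorname{supp}\zeta$, such that each $h(x)$ is a centered Gaussian variable of variance $e^{2\phi(x)}$.*

*Proof.* Consider a round cell with $x_0=0$. Put $\lambda=n+\frac12$ and $t=\log|x|$, and expand $|x|^\lambda\psi$ in spherical harmonics. On the component of degree $j$, the map $|x|^\lambda\psi\mapsto|x|^{\lambda+2}\Delta\psi$ acts as

$$(\partial_t-\lambda-j)(\partial_t-\lambda+j+N-2).$$

Since $\lambda$ is a half-integer, the symbol has modulus at least $\lambda/2$. Plancherel's theorem gives $\frac\lambda2\||x|^{\lambda-N/2}\psi\|\le\||x|^{\lambda+2-N/2}\Delta\psi\|$. As $|x|$ is comparable to $r$ on $\operatorname{supp}\zeta$, it follows that $n\|e^\phi\psi\|\le Cr^2\|e^\phi\Delta\psi\|$. The gradient term is then bounded using $|\nabla\phi|\le32n/r$ and

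$$\|e^\phi\nabla\psi\|^2\le\|e^\phi\psi\|\big(\|e^\phi\Delta\psi\|+2\sup|\nabla\phi|\,\|e^\phi\nabla\psi\|\big).$$

For $h$, take an orthonormal basis of the spherical harmonics of degree $n-N+2$. After multiplication by a common constant, its elements satisfy $\sum Y_l^2\equiv1$. Put $h=e^\phi\sum\xi_lY_l(x/|x|)$, with independent standard Gaussian variables $\xi_l$.

For a channel cell, $\phi=\operatorname{Re}F$ with $F=n(e^{\pi(s+it)/r}-1)$. The compactly supported function $v=e^F\partial\psi$ satisfies $\|\nabla v\|=2\|\bar\partial v\|=\frac12\|e^\phi\Delta\psi\|$. Poincaré's inequality in the strip $|t|\le r$ therefore bounds $\|e^\phi\nabla\psi\|=2\|v\|$. Since $\phi$ is harmonic,

$$\|e^\phi\nabla\psi\|^2=\|\nabla(e^\phi\psi)\|^2+\||\nabla\phi|e^\phi\psi\|^2,$$

and $|\nabla\phi|\ge\pi e^{-2\pi}n$ on $\operatorname{supp}\zeta$. This proves (17). Finally take $h=\xi_1\operatorname{Re}e^F+\xi_2\operatorname{Im}e^F$. □

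*Proof of Theorem 3.1.* Set

$$O=\Omega\setminus b,\qquad\delta=\eta^{2\beta+N+2},\qquad W_0=\Big(\sum_j\zeta_j^2e^{2\phi_j}\Big)^{1/2},\qquad W=\max(W_0,\delta),$$

and let $A=\{x\in O:W_0>\delta\}$. For small $\eta$, the quantity $e^{-\nu/20}$ is smaller than any given power of $\eta$. In particular (15) gives $A\subset\Sigma$.

If $x\in K_j\cap O$, we pass to successors for as long as $x$ remains in the core. The orders increase strictly, so we reach a cell $i$ with $x\in Z_i\setminus K_i$. By (16),

$$\zeta_i=1\ \text{near }x,\qquad\phi_i(x)\ge\tfrac32H_j\ge H_j+\nu/2.\tag{18}$$

Together with (16), this shows that $W_0\ge e^{\nu/2}$ on $O\cap\bigcup_jZ_j$.

*Step 1: a global weighted estimate.* Let $p\in C_c^\infty(O)$ with $\|W\Delta p\|\le1$. Then $\|p\|_{H^1}\le C/\delta$. Put

$$c_j=\|e^{\phi_j}(2\nabla\zeta_j\cdot\nabla p+p\Delta\zeta_j)\|,$$

so that $\|e^{\phi_j}\Delta(\zeta_jp)\|\le1+c_j$. At each point of $O\cap\operatorname{supp}\nabla\zeta_j$, either $\phi_j\le-\nu/3$ or (18) applies. Using (17) for the functions $\zeta_ip$, we get

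$$c_j\le C\eta^{-2}e^{-\nu/3}\Big(\delta^{-1}+\sum_i(1+c_i)\Big).$$

We sum over $j$, absorb the terms $c_i$, and use (17) once more. The result is

$$\sum_jc_j\le e^{-\nu/4},\qquad\|W_0p\|\le C\eta^{-N-1}\nu^{-1}\le C\eta^2\delta.\tag{19}$$

*Step 2: the linear problem.* Give $L^2(O)$ the equivalent norm $\|v\|_W=\|v/W\|$. Let $\Pi$ be the orthogonal projection, for this norm, onto the closure of $\{W^2\Delta p:p\in C_c^\infty(O)\}$. Then $v-\Pi v$ is harmonic in $O$, and

$$\|\Pi v\|_W=\sup\Big\{\int v\,\Delta p:\ p\in C_c^\infty(O),\ \|W\Delta p\|\le1\Big\}.$$

Let $\mathcal R$ be the inverse of $-\Delta$ on $H_0^1(\Omega)$, applied to functions extended by zero. Since $W=W_0$ on $A$, (19) gives

$$\|\Pi\mathcal R(v\chi_A)\|_W\le C\eta^2\delta\,\|v\|_W.\tag{20}$$

Take independent random functions $h_j$ from Lemma 3.2, and put $h=\sum\zeta_jh_j$. Then $h(x)$ is a centered Gaussian variable of variance $W_0(x)^2$. By Fubini's theorem and Markov's inequality, some realization satisfies

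$$\|h\|_W^2\le4|\Omega|,\qquad|\{|h|<\eta W_0\}|\le4\eta|\Omega|,\qquad\sum_j\int_{\operatorname{supp}\zeta_j}e^{-2\phi_j}h_j^2\le4\eta^{-N-1}|\Omega|.\tag{21}$$

We fix it. Since $\int h_j\Delta(\zeta_jp)=0$,

$$\int h\,\Delta p=-\sum_j\int h_j(2\nabla\zeta_j\cdot\nabla p+p\Delta\zeta_j).$$

Hence (19) and (21) give $\|\Pi h\|_W\le\eta^2$.

*Step 3: the nonlinear problem.* For $y\in L^2(O)$ put

$$w=-\Pi h-\Pi\mathcal R(f(y)\chi_A),\qquad v=\mathcal R(f(y)\chi_{O\setminus A}).$$

The map $y\mapsto h+w-v$ is continuous and compact on $L^2(O)$, and its norm grows at most like $\|y\|^q$. By Schauder's theorem it has a fixed point $y$. This function solves (8) in $O$, and it is of class $C^2$ there by interior regularity.

Let $z=h+w=y+v$. The sign of the absorption gives

$$\|\nabla v\|^2=\int_{O\setminus A}f(y)(z-y)\le\int_{O\setminus A}|z|^{1+q}\le C(\delta\|z\|_W)^{1+q}.$$

As $|f(y)|\le1+|z|+|v|$, it follows that $\|f(y)\|_W\le C\delta^{-1}(1+\|z\|_W)$. Then (20) and (21) yield $\|w\|_W\le C\eta^2(1+\|w\|_W)$. For small $\eta$ we conclude that

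$$\|w\|_W\le C\eta^2,\qquad\|z\|_W\le C,\qquad\|v\|+\|y\|_{L^2(O\setminus A)}\le C\delta^{1/2}.\tag{22}$$

*Step 4: the dead core and the control.* Suppose that $B_{2\eta}(x)\subset O\setminus A$. The mean value inequality and (22) give $|y|\le C\eta^{\beta+1}$ on $\overline B_\eta(x)$, so $y(x)=0$ by Lemma 2.2. Hence $y$ vanishes on the layer $\{2\eta\le\operatorname{dist}(\cdot,\Sigma)\le4\eta\}$. We redefine $y$ as zero where $\operatorname{dist}(\cdot,\Sigma)>3\eta$. It still solves (8) in $O$.

Next we multiply $y$ by a cutoff that vanishes in $B_{2\eta}(x_\omega)$ and equals $1$ outside $B_{3\eta}(x_\omega)$. The product belongs to $C^2_c(\Omega)$ and satisfies (ii). It is the state of a control $u$ supported in $\overline B_{3\eta}(x_\omega)\subset\omega$. By (15), (22) and Lemma 2.2, $\|u\|_\infty\le C\eta^{-C}\exp(\max H_j)$, which gives (i).

Finally, by (21) and (22), outside a set of measure $C\eta$ we have $|h|\ge\eta W_0$, $|w|\le\eta W/2$ and $|v|\le1$. At such points of $\bigcup Z_j\setminus B_{3\eta}(x_\omega)$ we get $|y|\ge\frac12\eta e^{\nu/2}-1\ge e^{\nu/3}$. This is (iii). □

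It remains to lay out the cells. A *chain* is a finite sequence of cells in which each core lies in the zone of the next cell. We give the first cell the order $\nu$, and each later cell the order $\lceil3H\rceil$, where $H$ is the preceding height. The *cost* of the chain is the sum of $\log(4H/n)$ over its cells. All heights in the chain are then at most $\nu e^{\text{cost}}$. A round cell costs $\log16$, and a channel cell costs $\pi\ell/r+\pi+\log4$.

A round cell with center $x$ and size $r$ may be followed by one with center $x'$ and size $r'$ whenever

$$|x-x'|\le r'/4\quad\text{and}\quad r\le2r'.\tag{23}$$

We write $[x]$ for the round cell with center $x$ and size $\eta$.

**Lemma 3.3.** *Assume (H).*

*(a) There are $C_1,C$ with the following property for small $\eta$. Let $x,x'$ belong to $E_i^\eta=\{x\in E_i:\operatorname{dist}(x,\partial E_i)\ge C_1\eta\}$. Then there is a chain from $[x]$ to $[x']$ of at most $C\log(1/\eta)$ round cells, whose bodies and cutoff supports lie in $E_i$ at distance at least $8\eta$ from $\partial E_i$.*

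*(b) Fix $\tau>0$ and a segment in $\Omega$ of length $\ell>0$ with ends $x,x'$. Let $\Lambda\to\infty$ and $\eta=\Lambda^{-N}$. Then there is a chain from $[x]$ to $[x']$ of $O(\Lambda)$ cells, all within distance $O(1/\Lambda)$ of the segment, of cost at most $\tau\Lambda+O(\log\Lambda)$. The $2\eta$-neighborhood $\Theta$ of its bodies satisfies*

$$|\Theta|\le(c^*+o(1))\,\ell^N(\tau\Lambda)^{1-N},$$

*where $c^*=c^*(N)$. If $N=2$, then $c^*=\pi$, and the zones cover $\Theta$ except for an area $O(\Lambda^{-2})$.*

*Proof.* (a) A bounded Lipschitz domain is a uniform domain. So $x$ and $x'$ are joined by a curve $\gamma:[0,l]\to E_i$, parametrized by arc length, with $l\le C$ and $\operatorname{dist}(\gamma(s),\partial E_i)\ge c\min(s,l-s)$. This distance is also at least $C_1\eta-\min(s,l-s)$. For large $C_1$ it is therefore at least $10\varrho(s)$, where $\varrho(s)=\eta+c'\min(s,l-s)\le1$ and $c'\in(0,1)$ is small. Take the cells with centers $\gamma(s_j)$ and sizes $\varrho(s_j)$, where $s_0=0$ and $s_{j+1}=\min(l,s_j+\varrho(s_j)/8)$. They satisfy (23), and there are $O(\log(1/\eta))$ of them.

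(b) Let $N\ge3$ and $r=12\ell/(\tau\Lambda)$. After $[x]$, take round cells of size $r$ centered along the segment with spacing at most $r/4$. Then take cells centered at $x'$, halving the size at most at each step until it equals $\eta$. Since $4\log16<12$, the cost is as stated. The set $\Theta$ lies within distance $2r$ of the segment, which gives the bound on its volume.

Let $N=2$ and $r=\pi\ell/(\tau\Lambda)$. After $[x]$, take the channel cell of size $r$ and length $\ell+r$ in whose coordinates $x=(r,0)$ and $x'=(\ell+r,0)$. Its zone contains $B_{r/4}(x)$, and its core lies in $B_{2r}(x')$. Continue with the round cell of center $x'$ and size $4r$, and reduce the size to $\eta$ as before. The cost is $\pi\ell/r+O(\log\Lambda)$, and $|\Theta|\le r\ell+O(r^2+\eta)$. For $0<s<\ell+r$, the zone of the channel cell misses a length at most $Cre^{-\pi s/r}$ of the section $|t|<r/2$. So this zone has area at least $r\ell-Cr^2$. □

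We can now prove the results of the Introduction.

*Proof of Theorem 1.2.* Choose a maximal $\eta/4$-separated subset of $\bigcup_iE_i^\eta$, which we call the net. It has $O(\eta^{-N})$ points $x$, and the zones of the cells $[x]$ cover $\Omega\setminus B$ except for a set of measure $O(\eta)$.

(i) Join each net point to $x_\omega$ by a chain from Lemma 3.3(a), with $\nu=\lceil\eta^{-\alpha}\rceil$. These chains form a cascade with heights at most $\eta^{-C}$. Theorem 3.1 gives a control with $\log\|u\|_\infty\le2\eta^{-C}$ whose state vanishes on $B$ and satisfies $|\mathcal N(y)\setminus B|\le C\eta$. Choose $\eta$ so that $2\eta^{-C}=\log M$.

(ii) Fix $\varepsilon\in(0,1/4)$. Take a nearly optimal network and replace each edge by a nearly optimal sequence of steps. We obtain a network in which every edge either has both ends in one $E_i$ or is a segment in $\Omega$. Give the first kind length $0$ and the second kind its Euclidean length. The quantity $\mathcal L(\mathcal T)$ is continuous in the lengths and is unchanged by subdivision of an edge. So we may assume that $\mathcal L(\mathcal T)\le\mathcal L+\varepsilon$ for these lengths. Let $\tau_e$ be the minimizer in Lemma 2.3.

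Put $\eta=\Lambda^{-N}$ and $\nu=\lceil e^{\varepsilon\Lambda}\rceil$. From each net point in $E_i$, $i\ge1$, form a chain that goes to the $i$-th marked vertex, then along $P_i$ to the root, and then to $x_\omega$. Use Lemma 3.3(a) for moves inside the components, and Lemma 3.3(b) with $\tau=(1-2\varepsilon)\tau_e$ for each segment $e$. Join the net points of $E_0$ directly to $x_\omega$.

There are $O(\Lambda\eta^{-N})$ cells in all, so for large $M$ they form a cascade. Every chain costs at most $(1-2\varepsilon)\Lambda+O(\log\Lambda)$. Hence $2\max H_j\le e^\Lambda=\log M$, and the control given by Theorem 3.1 satisfies $\|u\|_\infty\le M$.

Let $\Theta$ now be the union of the sets of Lemma 3.3(b) over all segments. These sets do not depend on the net point. With $R=e^{\nu/3}$, Theorem 3.1 gives

$$S(y)\cap B\subset\Theta,\qquad\Lambda^{N-1}|\Theta|\le\frac{c^*(\mathcal L+\varepsilon)^N}{(1-2\varepsilon)^{N-1}}+o(1),\qquad|\{|y|<R\}\setminus B|=O(\Lambda^{-N}).\tag{24}$$

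Letting $M\to\infty$ and then $\varepsilon\to0$ proves the upper bound in (4). The lower bound follows from Theorem 2.1, applied along subsequences to controls whose error is at most $D_M+\Lambda^{-N}$. □

*Proof of Theorem 1.1.* Replace $\omega$ by a ball $\omega'\subset\omega$ of measure less than $\varepsilon/4$. By Vitali's covering theorem there is a nonempty finite union $B$ of disjoint closed balls in $\Omega\setminus\overline{\omega'}$ with $|A\div B|<\varepsilon/2$. Since $N\ge2$, the set $\Omega\setminus B$ is connected. Now apply Theorem 1.2(i). □

*Proof of Theorem 1.3.* A minimizing sequence has a subsequence that converges weakly star to an admissible $u$, and the states converge uniformly to $y=y(u)$. Then $\chi_{S(y)}\le\liminf\chi_{S(y_n)}$, so $u$ is optimal by Fatou's lemma.

For every control we have the identity

$$J(u)-J_\infty=(1-\theta)|S(y)\cap B|+\theta\,|\mathcal N(y)\setminus B|+\int_{S(y)}\big(g(|y|)-g_\infty\big)\,dx,\tag{25}$$

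in which all three terms are nonnegative. For the control in (24) it gives

$$J(u)-J_\infty\le(1-\theta)|\Theta|+\theta\,|\Theta\cap\{|y|<R\}|+|\Omega|\,(g(R)-g_\infty)+O(\Lambda^{-N}).$$

Since $\log\log R\ge\varepsilon\Lambda/2$ for large $M$, the third term is $o(\Lambda^{1-N})$ by (5). The first two terms add up to at most $|\Theta|$, which proves the upper bound in (6). If $N=2$, the second term is $O(\Lambda^{-2})$ by Lemma 3.3(b) and Theorem 3.1(iii). In that case

$$\limsup_{M\to\infty}\Lambda(J_M-J_\infty)\le(1-\theta)\pi\mathcal L^2.$$

By these upper bounds and (25), every sequence of optimal states with $M_n\to\infty$ has a subsequence that satisfies the hypotheses of Theorem 2.1. That theorem and (25) give the lower bound in (6). When $N=2$ the two bounds coincide and force $V=\pi\mathcal L^2$, so (7) follows from the last part of Theorem 2.1. □
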